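# Robustly Learning Mixtures of $k$ Arbitrary Gaussians in One Pass with Nearly Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $k$, we learn a mixture of $k$ Gaussians on $\mathbb R^d$ from a corrupted stream in polynomial time, in one pass, and with $\tilde O(d^2)$ words of memory. No separation and no lower bound on the weights is assumed. As in the theorem of Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala, the output is a mixture of $k$ Gaussians whose total variation error is a fixed power of the corruption rate. Their algorithm uses $d^{\Theta(k)}$ memory, while our bound is optimal up to logarithmic factors. The main new tool is an outlier filter for high-order moments that is never stored.

## 1 Introduction

### 1.1 Background and Motivation

A $k$-GMM is a distribution $\mathcal M=\sum_{i\le k}w_iG_i$ with $G_i=\mathcal N(\mu_i,\Sigma_i)$. For fixed $k$, it can be learned from clean samples in polynomial time [KMV10, MV10, BS10]. Once efficient robust estimators for a single Gaussian were found [DKK+16, LRV16], robustness for mixtures became a central goal. Bakshi et al. [BDJ+26] achieved it in general, and Liu and Moitra [LM21] did so independently under additional assumptions.

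These algorithms keep their sample, and moment tensors whose order grows with $k$, in memory. The tensors in [BDJ+26] have up to $d^{4k}$ entries, although the mixture has only $O(kd^2)$ parameters. Statistical query lower bounds indicate that time $d^{\Omega(k)}$ is necessary [DKS17], but they do not force the memory to be large.

**Question 1.1.** *Can a $k$-GMM be learned robustly in polynomial time with about as much memory as it takes to write the mixture down?*

### 1.2 Our Results

**Definition 1.2 (Contaminated Stream).** An adversary who knows $\mathcal M$ chooses a distribution $F$ with $d_{\rm TV}(F,\mathcal M)\le\epsilon$. The algorithm sees independent samples from $F$ one at a time and cannot revisit them. Its answer is read from its final memory state.

To count bits we need a numerical range. A mixture is *$b$-bounded* if $|\mu_i|\le2^b$ and $2^{-b}I\preceq\Sigma_i\preceq2^bI$ for all $i$. By increasing $b$, we assume $b\ge\log_2(d/\epsilon)$.

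**Theorem 1.3 (Main Result).** *For every $k$ there are $c_k>0$ and a one-pass algorithm with the following guarantee. It is given $\epsilon$, $b$ and a contaminated stream for a $b$-bounded $k$-GMM $\mathcal M$ on $\mathbb R^d$. It uses*
$$O_k\big(b\,d^2\log^3(bd/\epsilon)\big)\ \text{ bits of memory}$$
*and $d^{O(k^2\log 2k)}\,\mathrm{poly}_k(1/\epsilon)\,\mathrm{poly}(b)$ samples and time. With probability at least $0.99$, it outputs a $k$-GMM $\widehat{\mathcal M}$ with $d_{\rm TV}(\widehat{\mathcal M},\mathcal M)=O_k(\epsilon^{c_k})$.*

A counting argument shows that the memory bound is nearly tight.

**Proposition 1.4.** *Let $d\ge2$ and $b\ge20\log_2d$. Learning one $b$-bounded Gaussian to error $1/3$ with probability $2/3$ requires $\Omega(bd^2)$ bits of memory, even from a clean stream.*

**Discussion.**

1. *Memory.* The exponent of $d$ falls from $\Theta(k)$ to $2$, and the dependence on $1/\epsilon$ becomes polylogarithmic. To our knowledge, nearly quadratic memory was not known even for $k=2$.

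2. *Samples and time.* The saving has a price: the exponent of $d$ is $O(k^2\log 2k)$, against $O(k)$ in [BDJ+26]. With $d^{O(k)}$ memory our algorithm matches their exponent (Remark 6.4). We do not know whether time $d^{O(k)}$ is possible with $\tilde O(d^2)$ memory.

3. *Error.* The error has the same form as in [BDJ+26], and we do not optimize $c_k$. Their Theorem 9.1 says the following about two $k$-GMMs at distance $\alpha$. After discarding weight $O_k(\alpha^{\Omega_k(1)})$, their components form matched groups whose weights, and whose members in total variation, are $O_k(\alpha^{\Omega_k(1)})$-close. Hence our output also recovers the components in this sense.

4. *Covariances.* Condition numbers may be exponentially large in $b$. Singular covariances with rational entries are covered by Corollary A.1, where the exponent of $d$ in the memory is still independent of $k$.

### 1.3 Related Prior Work

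Liu and Moitra [LM22] obtain the better error $\tilde O(\epsilon)$ with an improper hypothesis, assuming bounds on weights and variances. The sum-of-squares step of [BDJ+26] was replaced by a spectral algorithm in [DKLPP23]. Both works still store high-order moments. For recent progress on running time without outliers, see [CK26].

Diakonikolas, Kane, Pensia and Pittas [DKPP22] introduced robust estimation in the model of Definition 1.2. They estimate the covariance of one Gaussian in $\tilde O(d^2)$ memory, and they later treated PCA [DKPP23]. Separated spherical mixtures can be learned from a stream [RJK17]. Pensia et al. [PGV+26] show that testing a $k$-GMM from $n$ clean samples needs $\Omega(d^2n^{-2/k})$ bits.

We use several earlier ideas.

- From [BDJ+26] we take the recursion that discards light components and separates thin ones, and the use of flattened Hermite tensors to find a subspace.
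- The variance bound for Hermite tensors is Kane's [Kan21].
- Section 3 adapts the filters of [DHL19, DKPP22, DKPP23]. Section 5 combines the iterative refinement of [CDGW19] with quadratic splitting, as in [DKLPP23].
- Patching together low-dimensional estimates goes back to [KMV10], and algebraic identifiability arguments to [BS10].
- Section 4 uses Savitch's recursion [Sav70]. Recursive tests on fresh samples were used to estimate matching size in [KKS14, KMNT20].

### 1.4 Organization

Section 2 collects background, and Sections 3 and 4 give two filters. Section 5 normalizes or splits a mixture, and Section 6 estimates a component of a normalized mixture. Sections 7 and 8 prove Theorem 1.3 and Proposition 1.4. Appendix A treats rounding.

### 1.5 Overview of Techniques

**The obstacle.** Without outliers, one can estimate any entry of a moment tensor when it is needed. With outliers, entrywise errors add up to a dimension-dependent error. The usual remedy is to filter using polynomials of degree $\Theta(k)$, but even one such polynomial is too large to store.

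**A weak filter suffices.** Let $\phi(x)\in\mathbb R^N$ list the Hermite tensors of order at most $8k$. The usual filters bound $\|\mathbb E\,\phi\phi^\top\|$ independently of $d$. We ask only for a bound of about $\sqrt d$. The filtered tensors may then be far from the true ones. However, their flattenings have only about $\sqrt d$ significant singular directions, and we prove that all components look standard in the other directions. So the dimension drops from $d$ to about $\sqrt d$. After $O(\log 2k)$ repetitions, the problem fits in memory.

**A weak filter need not be stored.** We show that $t$ rounds of filtering give the bound $N^{1/t}$, so $t=O(k)$ rounds are enough. To decide whether a point survives round $j$, we recompute the required matrix entries from fresh samples that survive round $j-1$. The recursion holds one point per round, and its depth does not depend on $d$.

**The remaining parameters.** Outside the subspace, a covariance can still differ from the identity in Frobenius norm. These differences appear as a rank-$k$ spike in the second moment of $xx^\top-I$, which we find using vectors of length $d^2$.

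## 2 Preliminaries

**Basic Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Matrices and tensors are also treated as vectors. A *word* has $O_k(b)$ bits, and $\ell=\log(bd/\epsilon)$.

Every estimate uses fresh samples. "With high probability" means with failure probability $(\epsilon/bd)^{c}$, for a constant $c=c(k)$ of our choice. Union bounds over such events are left implicit. To *guess* a quantity is to draw it uniformly from a fine grid in its range.

**Fact 2.1.** *If $d_{\rm TV}(P,Q)\le\epsilon$, then $P-Q=P'-Q'$ for measures $0\le P'\le P$ and $0\le Q'\le Q$ of mass at most $\epsilon$. By Hölder's inequality,*
$$|\mathbb E_Pf-\mathbb E_Qf|\le\epsilon^{1-1/p}\big(\|f\|_{L^p(P)}+\|f\|_{L^p(Q)}\big).$$
*If $\mathbb E_Qf^2\le s^2$, then clipping $f$ at $\pm s/\sqrt\epsilon$ and averaging over samples from $P$ estimates $\mathbb E_Qf$ within $O(s\sqrt\epsilon)$.*

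**Fact 2.2 ([JLT20]).** *If $0\preceq B\preceq B'$ and $j\ge0$ is an integer, then $\operatorname{tr}B^{j+1}\le\operatorname{tr}(BB'^j)$.*

Indeed, if $e$ is a unit eigenvector of $B$ with eigenvalue $\lambda$, then $e^\top B'^je\ge(e^\top B'e)^j\ge\lambda^j$.

### 2.1 Gaussian Background

**Fact 2.3.** *Let $x\sim\mathcal N(\mu,\Sigma)$ and $\Gamma=\Sigma+\mu\mu^\top$.*

1. *A polynomial $f$ of degree $j$ has $\|f\|_{L^p}\le(p-1)^{j/2}\|f\|_{L^2}$ for $p\ge2$.*
2. *For symmetric $A$, $\operatorname{Var}(x^\top Ax)=2\operatorname{tr}(A\Gamma A\Gamma)-2(\mu^\top A\mu)^2$.*
3. *A nonzero affine function $f$ has $\Pr[|f|\le a]=O(a/\|f\|_{L^2})$.*
4. *The total variation distance to $\mathcal N(\mu',\Sigma')$ is $O(|\Sigma^{-1/2}(\mu-\mu')|+\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}\|_F)$.*

The symmetric Hermite tensors $h_j(x)$ are defined by $e^{\langle a,x\rangle-|a|^2/2}=\sum_j\langle h_j(x),a^{\otimes j}\rangle/j!$. For example, $h_2(x)=xx^\top-I$. With $D=\Sigma-I$, the generating function has expectation
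$$\exp\big(\langle a,\mu\rangle+a^\top Da/2\big).\tag{1}$$

**Lemma 2.4 (cf. [Kan21]).** *If $|\mu|^2,\|D\|_F,\|\Sigma\|\le\Delta$ and $\|U\|_F=1$, then $\|\langle U,h_j(x)\rangle\|_{L^8}=O_j(\Delta^{j/2})$.*

*Proof.* The product of the generating functions at $a$ and $a'$ has expectation
$$\exp\big(\langle a+a',\mu\rangle+a^\top Da/2+a'^\top Da'/2+a^\top\Sigma a'\big).$$
So $\mathbb E[h_j\otimes h_j]$ is a sum of $O_j(1)$ tensor products. Their factors are copies of $\mu$, copies of $D$ within one $h_j$, and copies of $\Sigma$ joining the two. As a matrix, each product has operator norm at most $\Delta^j$. Now apply Fact 2.3(1). ∎

### 2.2 Identifiability in Fixed Dimension

Write $\theta_i=(\mu_i,\Sigma_i)$, and let $\|\cdot\|_\infty$ denote the largest absolute entry.

**Lemma 2.5.** *For all $n,k$ there is $C_0$ such that the following holds. Let two mixtures of at most $k$ Gaussians on $\mathbb R^n$ have $\|\theta_i\|_\infty,\|\theta'_j\|_\infty\le\Delta$, where $\Delta\ge1$. If their moments of degree at most $4k$ differ by at most $\zeta$, then for every $i$,*
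$$w_i\min_j\|\theta_i-\theta'_j\|_\infty\le C_0\Delta^2\zeta^{1/C_0}.$$

*Proof.* Scaling $x$ by $1/\Delta$ reduces to $\Delta=1$. Allowing singular covariances, the pairs of parameter lists form a compact semialgebraic set. The left side $f$ and the largest moment difference $g$ are continuous semialgebraic functions on this set.

Suppose $g=0$, and convolve both mixtures with $\mathcal N(0,I)$. Univariate mixtures of at most $k$ Gaussians are determined by their first $4k-2$ moments [MV10]. So all one-dimensional projections agree, and the two mixtures are equal. Distinct Gaussian densities are linearly independent, so $f=0$.

Łojasiewicz's inequality [BCR98, Corollary 2.6.7] states that for such functions, $\{g=0\}\subseteq\{f=0\}$ implies $f\le C_0g^{1/C_0}$ for some $C_0$. ∎

## 3 Filtering with a Stored Sketch

This section handles feature vectors that fit in memory.

**Proposition 3.1.** *Let $P,Q$ be distributions on $\mathbb R^N$, where $N\le\mathrm{poly}_k(d)$, with $d_{\rm TV}(P,Q)\le\epsilon$ for a sufficiently small $\epsilon$. Suppose that $\mathbb E_Q\langle u,z\rangle^4\le\sigma^4$ for all unit $u$, and that $A:=\mathbb E_Qzz^\top-\beta I\succeq0$ for some $\beta\ge0$. Given $\sigma,\beta$ and a stream from $P$, one can compute with high probability:*

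*(a) a set $K\subseteq\{|z|^2\le\sigma^2N/\epsilon\}$ with $P(K)\ge1-4\epsilon$ and $\|\mathbb E_P[1_Kzz^\top]\|=O(\sigma^2)$;*

*(b) an estimate of $\mathbb E_Qz$ with error $O(\sigma\sqrt\epsilon)$;*

*(c) a unit vector $v$ with $\|A\|=O(v^\top Av+\sigma^2\sqrt\epsilon)$.*

*This takes $O_k(N\ell^3)$ words and $O_k(\mathrm{poly}(N\ell/\epsilon))$ samples and operations.*

Scale so that $\sigma=1$. Put $R=N/\epsilon$, and let $p$ be the least positive even integer with $2^p\ge N$. The algorithm constructs nested sets $K_j$, and we write
$$B_j=\mathbb E_P[1_{K_j}zz^\top]-(\beta-5\sqrt\epsilon)I.$$

> **Algorithm 3.2 (Stored Filter).** Set $K_0=\{|z|^2\le R\}$. For $j=1,\dots,t$, where $t=O(p\log R)$:
>
> 1. Draw $s=O_k(\ell)$ random sign vectors $g_a$. Compute and store $v_a\approx B_{j-1}^{p/2}g_a$, using empirical matrix-vector products.
> 2. Let $\widehat Y_j=\sum_av_av_a^\top/\sum_a|v_a|^2$ and $q_j(z)=z^\top\widehat Y_jz$.
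> 3. For each power of two $\theta\in[1,2R]$, estimate $P(K_{j-1}\cap\{q_j>\theta\})$ within $\theta^{-2}$. Let $\theta_j$ be the least $\theta$ whose estimate exceeds $3\theta^{-2}$, or $\infty$ if there is none.
> 4. Set $K_j=K_{j-1}\cap\{q_j\le\theta_j\}$.

*Proof of Proposition 3.1.* **Removed mass.** By convexity $\mathbb E_Qq_j^2\le1$, so $Q(q_j>\theta)\le\theta^{-2}$. Each set $K_{j-1}\setminus K_j$ therefore has at least twice as much mass under $P$ as under $Q$. Their disjoint union $E$ satisfies $2Q(E)\le P(E)\le Q(E)+\epsilon$, so $P(E)\le2\epsilon$. Markov's inequality gives $P(K_0)\ge1-2\epsilon$. Thus $P(K_j)\ge1-4\epsilon$ and $Q(K_j)\ge1-5\epsilon$.

For unit $u$, Cauchy–Schwarz now gives
$$\mathbb E_P[1_{K_j}\langle u,z\rangle^2]\ge\mathbb E_Q\langle u,z\rangle^2-\sqrt{5\epsilon}-\sqrt\epsilon.$$
Consequently
$$B_0\succeq B_1\succeq\dots\succeq B_t\succeq A+\sqrt\epsilon I.\tag{2}$$
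The choice of $\theta_j$ also gives $P(K_j\cap\{q_j>\theta\})\le16\theta^{-2}$ for every $\theta>0$.

**Accuracy of the sketch.** Let $Y_j=B_{j-1}^p/\operatorname{tr}B_{j-1}^p$ and $\xi=R^{-10}$. Since $\|B_{j-1}\|\ge\sqrt\epsilon$ and $K_0$ is bounded, polynomially many samples estimate a product $B_{j-1}y$ within $\xi\|B_{j-1}\||y|/(pN)$. So each $v_a$ has error at most $\xi(\operatorname{tr}B_{j-1}^p)^{1/2}$.

Fix $X\succeq0$. By the Hanson–Wright inequality, with probability $1-2e^{-\Omega(s)}$ the average of $g_a^\top Y_j^{1/2}XY_j^{1/2}g_a$ is within a factor $2$ of $\operatorname{tr}(XY_j)$. Applying this to $X$ and to $I$ gives
$$\operatorname{tr}(XY_j)\le20\operatorname{tr}(X\widehat Y_j)+\xi\|X\|.$$
With high probability this holds for $X=A$. By Markov's inequality, it also holds for $X=zz^\top$ for all $z$ outside a set of $P$-mass $\xi$. Using $P\le Q+P'$ from Fact 2.1,
$$\operatorname{tr}(B_jY_j)\le\operatorname{tr}(AY_j)+5\sqrt\epsilon+2\xi R+20\int_0^\infty\min(\epsilon,16\theta^{-2})\,d\theta .$$
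The integral equals $8\sqrt\epsilon$. Hence
$$L:=\max_j\operatorname{tr}(B_jY_j)\le20\max_j\operatorname{tr}(A\widehat Y_j)+O(\sqrt\epsilon).\tag{3}$$

**Progress.** Let $\Phi_j=\operatorname{tr}B_j^{p+1}$. Fact 2.2 and Hölder's inequality give
$$\Phi_j\le L\operatorname{tr}B_{j-1}^p\le2L\,\Phi_{j-1}^{p/(p+1)}\le2L\,\Phi_{j-1}/\|B_{j-1}\|.$$
If $\|B_t\|>4L$, then $\Phi_j$ halves in every round. For our $t$, this contradicts $\Phi_0\le N(R+1)^{p+1}$ and $\Phi_t\ge\epsilon^{(p+1)/2}$. So $\|B_t\|\le4L$.

Since $\|A\|\le1$, (3) gives $L=O(1)$. This proves (a) with $K=K_t$. For (b), estimate $\mathbb E_P[1_Kz]$, and apply Fact 2.1 together with $Q(K)\ge1-5\epsilon$.

For (c), (2) gives $\|A\|\le4L$. Each $\operatorname{tr}(A\widehat Y_j)$ in (3) is a weighted average of Rayleigh quotients of stored vectors. Estimate every quotient within $O(\sqrt\epsilon)$ by Fact 2.1, and return the best vector, normalized. ∎

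## 4 Filtering without Storing the Filter

We now treat feature vectors that do not fit in memory.

**Theorem 4.1.** *Let $P,Q$ be distributions on $\mathbb R^r$. Let each coordinate of $\phi:\mathbb R^r\to\mathbb R^N$ be computable with $O(r)$ registers, and suppose $\|\mathbb E_Q\phi\phi^\top\|\le\sigma^2$ with $\sigma\ge1$. Fix an integer $t\ge2$ and $\gamma\in(0,1)$, and put $L=8t\sigma^2/\gamma$.*

*There is a test that takes a point $x$, reads fresh samples from $P$, and accepts with a probability $w(x)$ satisfying*
$$\mathbb E_Q[1-w]\le\gamma,\qquad\|\mathbb E_P[w\,\phi\phi^\top]\|\le LN^{1/t}.$$
*Accepted points have $|\phi(x)|^2\le LN$. The test uses $O(t(r+\log t))$ registers and $(L^tN)^{O(t\log t)}$ samples, operations and coordinate evaluations.*

We define tests recursively. Let $w_j(x)$ be the probability that $\mathrm{Test}_j$ accepts $x$, and put $A_j=\mathbb E_P[w_j\phi\phi^\top]$. The probability $w_j$ accounts for all estimation errors inside the test. So $A_j$ is a fixed matrix, and calls to $\mathrm{Test}_j$ give unbiased estimates of its entries.

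> **Algorithm 4.2 ($\mathrm{Test}_j(x)$).**
>
> 1. If $j=1$, compute $s_1(x)=|\phi(x)|^2$ and go to Step 4.
> 2. Run $\mathrm{Test}_{j-1}(x)$, and reject if it rejects.
> 3. Estimate $s_j(x)=\phi(x)^\top A_{j-1}^{\,j-1}\phi(x)$ within $1$, with failure probability at most $\xi=\gamma/(4tN)$.
> 4. Accept if the computed value is at most $L^jN/2$.

*Proof of Theorem 4.1.* We use $\mathrm{Test}_t$.

**Second moment.** We prove by induction that
$$\operatorname{tr}A_j^j\le L^jN.\tag{4}$$
This is immediate for $j=1$. For $j\ge2$, Step 2 gives $w_j\le w_{j-1}$, so $0\preceq A_j\preceq A_{j-1}$. A point that reaches Step 3 has $|\phi|^2\le LN$, and hence $s_j\le L^jN^2$ by induction. By Fact 2.2,
$$\operatorname{tr}A_j^j\le\operatorname{tr}(A_jA_{j-1}^{j-1})=\mathbb E_P[w_js_j]\le L^jN/2+1+\xi L^jN^2\le L^jN.$$
Taking $j=t$ gives $\|A_t\|\le LN^{1/t}$.

**Rejected mass.** Put $w_0=1$. We have $\mathbb E_Qs_j\le\sigma^2L^{j-1}N$, directly for $j=1$ and by (4) for $j\ge2$. Therefore
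$$\mathbb E_Q[w_{j-1}-w_j]\le\xi+Q(s_j>L^jN/4)\le\xi+4\sigma^2/L\le\gamma/t.$$
Summing over $j$ gives $\mathbb E_Q[1-w_t]\le\gamma$.

**Implementing Step 3.** Write $A=A_{j-1}$ and $T=L^tN$. To estimate $A_{ac}$, average
$$1[\mathrm{Test}_{j-1}(y)\text{ accepts}]\,\phi_a(y)\phi_c(y)$$
over fresh samples $y$. Each term is bounded by $T$. For $2\le p\le j-1$, evaluate
$$(A^p)_{ac}=\sum_{e\le N}(A^{\lfloor p/2\rfloor})_{ae}(A^{\lceil p/2\rceil})_{ec}$$
depth first, estimating an entry anew whenever it is needed. Finally, sum $\phi_a(x)(A^{j-1})_{ac}\phi_c(x)$ over $a$ and $c$.

This recursion has depth at most $\lceil\log_2t\rceil$ and has $(2N)^{O(\log t)}$ leaves. By (4), all true entries of these powers are at most $T$ in absolute value. An error bounded by $1$ therefore grows by a factor of at most $3NT$ per level, and by at most $NT$ in the final sum. So it suffices that each leaf has error and failure probability $T^{-O(\log t)}$.

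By Hoeffding's inequality, $\mathrm{Test}_j$ needs $T^{O(\log t)}$ calls to $\mathrm{Test}_{j-1}$. The total cost is $T^{O(t\log t)}$. At most $t$ tests are active at once, and each holds one point and $O(\log t)$ counters and partial sums. ∎

## 5 Isotropic Transformation or Partial Clustering

**Standing assumptions.** From here through Proposition 7.1, $\mathcal M$ has at most $k$ components, all weights are at least $\eta$, and $d_{\rm TV}(F,\mathcal M)\le\epsilon$. We set
$$\Delta=\eta^{-4},\qquad\delta=\eta^{20k},\qquad\tau=\eta^{C_1},\qquad\zeta=\eta^{C_2},\qquad\epsilon=\eta^{C}.$$
The constants $C_1,C_2,C$ depend only on $k$ and are chosen sufficiently large, in that order. We assume $\eta\le1/C$.

Write $S_i=\Sigma_i+\mu_i\mu_i^\top-I$. The mixture is *normalized* if
$$|\mu_i|^2,\ \|\Sigma_i\|,\ \|\Sigma_i-I\|_F,\ \|S_i\|_F\le\Delta\ \text{ for all }i,\qquad\Big|\sum_iw_i\mu_i\Big|,\ \Big\|\sum_iw_iS_i\Big\|_F\le\epsilon^{1/3}.$$
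This property passes to the marginal on any subspace. A *split* is a set $K$, defined by one quadratic inequality, such that every $G_i(K)$ is at most $\eta$ or at least $1-\eta$, and both cases occur.

**Proposition 5.1.** *Let $\mathcal M$ be $b$-bounded. With $O_k(d^2\ell^3)$ words and $O_k(\mathrm{poly}(bd/\epsilon))$ time, one can find, with probability at least $\eta$, either a split or an invertible affine map that normalizes $\mathcal M$.*

*Proof.* Let $\Gamma_i$ be the second moment of $(x,1)$ under $G_i$, and let $\Gamma=\sum_iw_i\Gamma_i$. Then $2^{-O(b)}I\preceq\Gamma\preceq2^{2b+2}I$.

**One round.** Suppose we know a matrix $H\succeq\Gamma$. Put $y=H^{-1/2}(x,1)$ and $z=yy^\top$. Let $\Gamma_i'$ and $\Gamma'$ be the means of $z$ under $G_i$ and $\mathcal M$. Since $\Gamma_i'\preceq I/\eta$, Fact 2.3 gives $\|\langle v,z-\Gamma_i'\rangle\|_{L^4(G_i)}\le5/\eta$ for unit $v$.

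We maintain a center $c$ and a radius $\sigma$ with $\|\Gamma_i'-c\|_F\le\sigma$ for all $i$. Initially $c=0$ and $\sigma=(d+1)\eta^{-3}$. While $\sigma>\eta^{-3}$, we do the following.

Proposition 3.1(b), applied to $z-c$, gives $c'$ within $O(\sigma\sqrt\epsilon)$ of $\Gamma'$. In particular $\|\Gamma_i'-c'\|_F\le3\sigma$. Part (c), applied to $z-c'$ with $\beta=0$, gives a unit vector $v$. Let $\lambda$ estimate $\mathbb E_{\mathcal M}\langle v,z-c'\rangle^2$ within $O(\sigma^2\sqrt\epsilon)$. Fix a small absolute constant $c_0$.

- If $\lambda\le c_0\eta\sigma^2$, then $\eta\|\Gamma_i'-c'\|_F^2\le O(\lambda+\sigma^2\sqrt\epsilon)\le\eta\sigma^2/4$ for all $i$. Replace $(c,\sigma)$ by $(c',\sigma/2)$.
- Otherwise, consider $t_i=\langle v,\Gamma_i'-c'\rangle\in[-3\sigma,3\sigma]$. Their weighted mean is $O(\sigma\sqrt\epsilon)$. Their weighted mean square is $\Omega(\eta\sigma^2)$, since the variance within each component is $O(\eta^{-2})$. So two consecutive values differ by $\Omega(\sqrt\eta\,\sigma/k)$. Guess a threshold for $\langle v,z-c'\rangle$ and stop. With probability $\Omega(\sqrt\eta/k)$, it lies in the middle third of this gap. By Chebyshev's inequality, each component then crosses it with probability $O(k^2\eta^3)\le\eta$, so we have a split.

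If the loop ends without a split, then $\|\Gamma_i'-\Gamma'\|_F\le2\eta^{-3}$ for all $i$. One more use of part (b) gives a symmetric matrix $\widehat\Gamma$ with
$$\|H^{-1/2}(\widehat\Gamma-\Gamma)H^{-1/2}\|_F\le\epsilon_1:=O(\eta^{-3}\sqrt\epsilon).$$

**Iteration.** The matrix $H^+=\widehat\Gamma+2\epsilon_1H$ satisfies $\Gamma+\epsilon_1H\preceq H^+\preceq\Gamma+3\epsilon_1H$. Starting from $H=2^{2b+2}I$, we reach $H\preceq2\Gamma$ in $O(b)$ rounds, keeping only the current $H$. Run one more round, and write
$$\widehat\Gamma=\begin{pmatrix}X&h\\h^\top&h_0\end{pmatrix}.$$
Then $\widehat\Gamma\succeq H/3$ and $|h_0-1|\le2\epsilon_1$.

Output the map $x\mapsto(X-hh^\top/h_0)^{-1/2}(x-h/h_0)$. Its matrix $\Psi$, acting on $(x,1)$, satisfies $\Psi\widehat\Gamma\Psi^\top=\operatorname{diag}(I,h_0)$. Thus $\|\Psi H^{1/2}\|^2\le4$, and
$$\|\Psi\Gamma\Psi^\top-I\|_F\le6\epsilon_1,\qquad\|\Psi(\Gamma_i-\Gamma)\Psi^\top\|_F\le8\eta^{-3},\qquad\Psi\Gamma_i\Psi^\top\preceq2I/\eta.$$
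These bounds imply that the image of $\mathcal M$ is normalized. ∎

## 6 Recovering a Component of a Normalized Mixture

**Theorem 6.1.** *Let $\mathcal M$ be normalized. With $O_k(d^2\ell^3)$ words and $d^{O(k^2\log2k)}\mathrm{poly}_k(1/\eta)\,\mathrm{poly}(b)$ time, one can output $\hat\mu,\widehat\Sigma$ that, with probability $\eta^{O_k(1)}$, satisfy*
$$|\hat\mu-\mu_1|+\|\widehat\Sigma-\Sigma_1\|_F\le\delta.$$

The algorithm does not depend on the labelling, so the guarantee applies to each component. We first find a small subspace $W$. We then estimate the parameters outside and inside $W$ separately.

### 6.1 Finding a Low-Dimensional Subspace

Outliers can cancel a low-order moment in a given direction. The next lemma shows that they cannot cancel all moments up to order $8k$.

**Lemma 6.2.** *Let $\mathcal M$ be normalized on $\mathbb R^r$. Suppose that $d_{\rm TV}(P,\mathcal M)=O(\zeta^4)$ and that $\mathbb E_P\langle z,x\rangle^4=O(\Delta^2)$ for all unit $z$. Let $T_j$ be the $r\times r^{j-1}$ flattening of $\mathbb E_Ph_j$. If a unit vector $u$ has $|T_j^\top u|\le\zeta$ for $1\le j\le8k$, then for all $i$,*
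$$|\langle u,\mu_i\rangle|+|S_iu|\le\Delta^{O_k(1)}\zeta^{\Omega_k(1)}.$$
*The exponents do not depend on $C_1,C_2,C$.*

*Proof.* Under $P$, the first $8k$ moments of $\langle u,x\rangle$ are within $O_k(\zeta)$ of those of $\mathcal N(0,1)$. In particular they are $O_k(1)$. By Fact 2.1 with $p=2$, its first $4k$ moments under $\mathcal M$ are within $\Delta^{O(k)}\zeta$ of those of $\mathcal N(0,1)$. Put $D_i=\Sigma_i-I$. Lemma 2.5 gives
$$|\langle u,\mu_i\rangle|,\ |u^\top D_iu|\le\omega:=\Delta^{O_k(1)}\zeta^{\Omega_k(1)}.$$

For a unit vector $z$, let $f(x)=\langle h_4(x),u\otimes u\otimes z\otimes z\rangle$. Then $|\mathbb E_Pf|\le\zeta$, and
$$|f|=O\big((1+\langle u,x\rangle^2)(1+\langle z,x\rangle^2)\big).$$
The first factor has $L^4(P)$ norm $O_k(1)$, and the second has $L^2(P)$ norm $O(\Delta)$. So $\|f\|_{L^{4/3}(P)}=O_k(\Delta)$. Fact 2.1 and Lemma 2.4 now give $|\mathbb E_{\mathcal M}f|=O_k(\Delta^2\zeta)$.

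Expand $\mathbb E_{G_i}f$ using (1). Every term except $2(u^\top D_iz)^2$ contains a factor $\langle u,\mu_i\rangle$ or $u^\top D_iu$. Hence
$$2\sum_iw_i(u^\top D_iz)^2=O_k\big(\Delta^2(\zeta+\omega)\big).$$
Since $w_i\ge\eta$ and $z$ is arbitrary, this bounds $|D_iu|$. Finally, $S_iu=D_iu+\langle u,\mu_i\rangle\mu_i$. ∎

**Lemma 6.3.** *Within the resources of Theorem 6.1, one can find with high probability a subspace $W$ whose orthogonal projector $\Pi$ satisfies*
$$|\mu_i-\Pi\mu_i|\le\tau,\qquad\|S_i-\Pi S_i\Pi\|\le\tau\qquad\text{for all }i.$$
*Moreover $\dim W\le\eta^{-O_k(1)}$, with an exponent that does not depend on $C$.*

*Proof.* Apply Proposition 3.1(a) to $h_2(x)$ with $\sigma=O(\Delta)$, and condition $F$ on the resulting set. Call the result $F_0$. It is $O(\epsilon)$-close to $\mathcal M$, and its fourth moments are $O(\Delta^2)$ in every direction.

**One shrinking step.** Work in orthonormal coordinates on the current subspace, which has dimension $r$ and is initially $\mathbb R^d$. Let $m=8k$ and $\phi=(h_1,\dots,h_m)$, so $N\le mr^m$. By Lemma 2.4, unit linear forms in $\phi$ have $L^4(\mathcal M)$ norm at most $\sigma=O_k(\Delta^{4k})$.

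Apply Theorem 4.1 to the stream from $F_0$, with $Q=\mathcal M$, $t=2m$ and $\gamma=\zeta^4$. Let $P$ be the law of an accepted sample. Then $d_{\rm TV}(P,\mathcal M)=O(\zeta^4)$ and $P\le2F_0$, so Lemma 6.2 applies to $P$. The $r\times r$ matrix $V=\sum_{j\le m}T_jT_j^\top$ satisfies
$$\operatorname{tr}V=|\mathbb E_P\phi|^2\le\|\mathbb E_P\phi\phi^\top\|\le2LN^{1/t}\le4L\sqrt r.$$

Each entry of $V$ is a sum of at most $N$ products of two coordinates of $\mathbb E_P\phi$. Estimate these coordinates one at a time, as they are needed. With $\mathrm{poly}(LN\ell/\zeta)$ accepted samples and $O_k(r^2)$ words, this gives a symmetric $\widehat V$ with $\|\widehat V-V\|\le\zeta^2/4$.

Keep the span of the eigenvectors of $\widehat V$ with eigenvalue at least $\zeta^2/2$. Unit vectors $u$ in this span have $u^\top Vu\ge\zeta^2/4$. Its dimension is therefore at most
$$4\operatorname{tr}V/\zeta^2\le\Lambda\sqrt r,\qquad\Lambda:=16L/\zeta^2.$$
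Unit vectors orthogonal to the span have $u^\top Vu\le\zeta^2$, so they satisfy the conclusion of Lemma 6.2.

**Iteration.** After $\lceil\log_2m\rceil$ steps, the dimension satisfies $r\le\Lambda^2d^{1/m}$. If $r\le\Lambda^4$, we stop. Otherwise $\Lambda^2<d^{1/m}$, so $r\le d^{2/m}$ and $N\le md^2$. The features now fit in memory. One more step, with Proposition 3.1(a) in place of Theorem 4.1, leaves dimension $O(\sigma^2/\zeta^2)\le\Lambda^4$.

Let $\Pi_a$ be the projector after step $a$. By Lemma 6.2, both
$$|\Pi_{a-1}\mu_i-\Pi_a\mu_i|\quad\text{and}\quad\|\Pi_{a-1}S_i\Pi_{a-1}-\Pi_aS_i\Pi_a\|$$
are at most $\Delta^{O_k(1)}\zeta^{\Omega_k(1)}$. Summing over the $O(\log2k)$ steps gives at most $\tau$ when $C_2$ is large.

Each test costs $(L^tN)^{O(t\log t)}=d^{O(k^2\log2k)}\mathrm{poly}_k(1/\eta)$, which gives the time bound. ∎

**Remark 6.4.** This is the only place where the exponent of $d$ depends on $k$. If $d^{O(k)}$ memory is available, a single step with Proposition 3.1(a) proves the lemma with $d^{O(k)}$ in the time bound.

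### 6.2 Parameters Outside the Subspace

Let $\mathcal A$ be the space of symmetric matrices $A$ with $\Pi A\Pi=0$. The orthogonal projection of $S_i$ onto $\mathcal A$ is $S_i^\circ=S_i-\Pi S_i\Pi$. Its operator norm is small, but its Frobenius norm may be large.

**Lemma 6.5.** *Within the same resources, one can find with high probability a subspace $\mathcal U\subseteq\mathcal A$ of dimension at most $k$ that is within Frobenius distance $\delta/10$ of every $S_i^\circ$.*

*Proof.* Let $z$ be the projection of $h_2(x)$ onto $\mathcal A$. For $A\in\mathcal A$ with $\|A\|_F=1$, Fact 2.3(2) gives
$$\mathbb E_{\mathcal M}\langle A,z\rangle^2=2+\sum_iw_i\Big[4\operatorname{tr}(A^2S_i)+2\operatorname{tr}(AS_iAS_i)-2(\mu_i^\top A\mu_i)^2+\langle A,S_i^\circ\rangle^2\Big].$$
The first term in brackets has weighted sum $O(\epsilon^{1/3})$. The second and third vanish if $S_i$ and $\mu_i$ are replaced by $\Pi S_i\Pi$ and $\Pi\mu_i$. Since $|\operatorname{tr}(AXAY)|\le\|X\|\|Y\|$, Lemma 6.3 shows that they are $O(\tau\Delta)$. Thus, as operators on $\mathcal A$,
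$$\|\mathbb E_{\mathcal M}zz^\top-2I-R\|\le\tau_1:=O(\tau\Delta),\qquad R:=\sum_iw_i\,S_i^\circ\otimes S_i^\circ.$$
Here $R\succeq0$ has rank at most $k$ and norm at most $\Delta^2$.

Put $\kappa=\eta^2\delta^2$. Start with $\mathcal U=\{0\}$ and repeat the following steps, where $\mathcal P$ projects $\mathbb R^{d\times d}$ onto $\mathcal A\cap\mathcal U^\perp$.

1. Apply Proposition 3.1(c) to $\mathcal Pz+\sqrt2(I-\mathcal P)g$, where $g$ has independent random signs. Its second moment is within $\tau_1$ of $2I+\mathcal PR\mathcal P$, so we may take $\beta=2-\tau_1$ and $\sigma=O(\Delta)$. Applying $\mathcal P$ to the answer gives $v\in\mathcal A\cap\mathcal U^\perp$ with $|v|\le1$ and $\|\mathcal PR\mathcal P\|=O(\langle v,Rv\rangle+\tau_1)$.
2. Apply Proposition 3.1(b) to $\langle v,z\rangle z$, with $\sigma=O(\Delta^2)$. Subtract $2v$ and project onto $\mathcal A$. This gives $y$ with $|y-Rv|\le2\tau_1$.
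3. If $\langle v,y\rangle\le\kappa$, stop. Otherwise add $y$ to $\mathcal U$.

When we stop, $\eta|\mathcal PS_i^\circ|^2\le\|\mathcal PR\mathcal P\|=O(\kappa)$. So $|\mathcal PS_i^\circ|\le\delta/10$.

Suppose that $k+1$ vectors were added. Each is at distance at least $\kappa$ from the span of the earlier ones, so together they span volume at least $\kappa^{k+1}$. But each has length at most $2\Delta^2$ and lies within $2\tau_1$ of the range of $R$. That range has dimension at most $k$, so the volume is $O_k(\tau_1\Delta^{2k})$. For large $C_1$ this is a contradiction. ∎

### 6.3 Parameters Inside the Subspace

Let $r=\dim W$. Since $C$ is chosen last, we can now afford to lose powers of $r$. In this subsection, $\theta_i$ denotes the parameters of the marginal of $G_i$ on $W$.

**Lemma 6.6.** *With $O_k(d^2)$ words and $\mathrm{poly}(bd)\,\mathrm{poly}_k(1/\eta)$ time, one can estimate every entry of $\theta_1$ within $\delta/(20r)$, with overall probability $\eta^{O_k(1)}$.*

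*Proof.* Assume $r\ge1$, and put $\delta'=\delta/(100r)$. Each entry of $\theta_j-\theta_1$ involves at most two coordinates. So there is a set $J$ of at most $2k$ coordinates with
$$\|(\theta_j-\theta_1)|_J\|_\infty=\|\theta_j-\theta_1\|_\infty\quad\text{for all }j.\tag{5}$$
Guess $J$, and guess $\theta_1|_J$ within $\delta'$. Both guesses are right with probability $\eta^{O_k(1)}$.

For each pair of coordinates $a,c$, consider the marginal on $J\cup\{a,c\}$. Estimate its moments of degree at most $4k$ within $\epsilon^{1/3}/2$, using Fact 2.1. Then enumerate an $\epsilon$-net of mixtures on these coordinates, with at most $k$ components and entries at most $2\Delta$. Take any mixture such that:

- its moments are within $\epsilon^{1/3}$ of the estimates;
- its first weight is at least $\eta/2$;
- its first component is within $2\delta'$ of the guess on $J$.

A net point near the true marginal qualifies. The search takes $O_k(1)$ words.

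By Lemma 2.5, for large $C$ the first component of the chosen mixture is within $\delta'$ of the marginal of some $\theta_j$. Then $\|(\theta_j-\theta_1)|_J\|_\infty\le4\delta'$, and (5) gives $\|\theta_j-\theta_1\|_\infty\le4\delta'$. So that component gives the entries of $\theta_1$ indexed by $a$ and $c$ within $5\delta'$. ∎

*Proof of Theorem 6.1.* We have
$$\Sigma_1=\Pi\Sigma_1\Pi+(I-\Pi)+S_1^\circ-(\mu_1\mu_1^\top-\Pi\mu_1\mu_1^\top\Pi).$$
The last term has Frobenius norm at most $2\tau\sqrt\Delta$, and $|\mu_1-\Pi\mu_1|\le\tau$. Lemma 6.6 estimates $\Pi\mu_1$ and $\Pi\Sigma_1\Pi$, each within $\delta/20$. Guess a point of $\mathcal U$ with coordinates in $[-\Delta,\Delta]$. With probability $\eta^{O_k(1)}$, it is within $\delta/5$ of $S_1^\circ$. Substituting these estimates gives total error at most $\delta$. ∎

## 7 Robust Proper Learning: Proof of Theorem 1.3

Every run of a procedure below is aborted if it exceeds the resources that it needs when its guesses are right.

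### 7.1 Separating Thin Components

**Proposition 7.1.** *Let $\mathcal M$ be $b$-bounded and satisfy the standing assumptions. Within the resources of Theorem 6.1, one can output, with probability $\eta^{O_k(1)}$, either a split or a Gaussian within total variation distance $\eta$ of $G_1$.*

*Proof.* Run Proposition 5.1. Unless it gives a split, run Theorem 6.1 in the new coordinates. All outputs are mapped back to the original coordinates.

If $\widehat\Sigma\succeq\sqrt\delta I$, output $\mathcal N(\hat\mu,\widehat\Sigma)$. Its error is $O(\sqrt\delta)\le\eta$ by Fact 2.3(4).

Otherwise, take a unit vector $u$ with $u^\top\widehat\Sigma u<\sqrt\delta$. Let $f(x)=\langle u,x-\hat\mu\rangle$ and $s_i=\|f\|_{L^2(G_i)}$. Then $s_1\le2\delta^{1/4}\le\eta^{3k+1}$. Normalization gives $\max_is_i\ge1/2$.

The $k$ intervals $(\eta^{3h+1},\eta^{3h-2})$, $1\le h\le k$, are disjoint and miss $s_1$. So one of them contains no $s_i$. Guess its index $h$, and output $K=\{f^2\le\eta^{6h}\}$. Components with $s_i\le\eta^{3h+1}$ give $K$ mass at least $1-\eta^2$, by Markov's inequality. The others give it mass $O(\eta^2)$, by Fact 2.3(3). Both kinds occur, so $K$ is a split. ∎

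### 7.2 Arbitrary Weights

**Lemma 7.2.** *For each $k$ there is $E_k$ such that the following holds for $\rho\le1/E_k$. Let $\mathcal M$ be a $b$-bounded mixture of at most $k$ Gaussians, with $d_{\rm TV}(F,\mathcal M)\le\rho^{E_k}$. There is a procedure whose output, for each $i$ with $w_i\ge\rho$, is within total variation distance $\rho$ of $G_i$ with probability $\rho^{O_k(1)}$. It uses the resources of Theorem 6.1, with $\rho$ in place of $\eta$.*

*Proof.* We use induction on $k$, and take $i=1$. Set $E_0=1$, $\eta=\rho^{E_{k-1}+2}$ and $E_k=C(E_{k-1}+2)$. The procedure for $k=0$ returns $\mathcal N(0,I)$. For $k\ge1$, choose one of the following at random.

1. Run the procedure for $k-1$ on $F$.
2. Run Proposition 7.1. If it returns a Gaussian, output it. If it returns a set, let $K$ be that set or its complement, chosen at random, and run the procedure for $k-1$ on the samples that fall in $K$.

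Suppose some weight is below $\eta$. That component is not $G_1$. Deleting it leaves a mixture within $2\eta\le\rho^{E_{k-1}}$ of $F$, so the first option works.

Otherwise Proposition 7.1 applies, and we need only consider a split with $G_1(K)\ge1-\eta$. No split exists if $k=1$. Let $\mathcal M'$ be the submixture of components with $G_j(K)\ge1-\eta$, and let $w\ge\rho$ be its weight. The measures $1_KF$ and $w\mathcal M'$ differ by $O(\eta)$ in total variation. So $F$ conditioned on $K$ is within $O(\eta/\rho)\le\rho^{E_{k-1}}$ of $\mathcal M'$. This mixture has fewer components, and the weight of $G_1$ has not decreased, so induction applies.

Each level stores one quadratic polynomial and multiplies the number of samples by $O(1/\rho)$. ∎

### 7.3 Hypothesis Selection

*Proof of Theorem 1.3.* Put $\rho=\epsilon^{1/E_k}$. We may assume $\rho\le1/E_k$, since otherwise the error bound is trivial.

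To generate a *candidate*, run Lemma 7.2 independently $k$ times and guess the weights within $\rho$. Components of weight below $\rho$ contribute at most $k\rho$ to the error. So with probability at least $p=\rho^{O_k(1)}$, the candidate is within $\nu=O(k\rho)$ of $F$. Call such a candidate *good*.

We select a candidate by Scheffé tests [DL01], storing only two at a time. For candidates with densities $\mathcal H$ and $\mathcal H'$, let $S=\{\mathcal H>\mathcal H'\}$. Estimate $|\mathcal H(S)-F(S)|$ within $\nu$ by sampling. Say that $\mathcal H'$ *refutes* $\mathcal H$ if the estimate exceeds $2\nu$.

A good candidate is never refuted. If $d_{\rm TV}(\mathcal H,F)>6\nu$ and $\mathcal H'$ is good, then
$$\mathcal H(S)-F(S)\ge d_{\rm TV}(\mathcal H,\mathcal H')-\nu>4\nu,$$
so $\mathcal H$ is refuted.

Generate $n=O(p^{-1}\log(1/p))$ candidates in turn. Test each against $n$ fresh candidates, and output the first that is not refuted. With probability at least $0.99$, all estimates are accurate and each of these $n+1$ sequences contains a good candidate. The output is then within $6\nu+\epsilon=O_k(\epsilon^{1/E_k})$ of $\mathcal M$. We make $\mathrm{poly}_k(1/\epsilon)$ calls to Lemma 7.2, all in the same memory. ∎

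## 8 Memory Lower Bound: Proof of Proposition 1.4

Let $n=\lfloor d/2\rfloor$ and $s=2^{-b/4}$. Consider all matrices $B\in[0,1]^{n\times n}$ whose entries are multiples of $10s$. There are $2^{\Omega(bd^2)}$ of them. Let $G_B$ be the law of $(x,y)=(g,Bg+sg')$, where $g,g'$ are independent standard Gaussian vectors. Add an independent standard coordinate if $d$ is odd. The covariance has eigenvalues in $[s^2/d^2,d^2]$, so $G_B$ is $b$-bounded.

Suppose $B$ and $B'$ differ in row $i$. The centered Gaussian variable $(y-Bx)_i$ has variance $s^2$ under $G_B$, and at least $100s^2$ under $G_{B'}$. The event $|(y-Bx)_i|\le2s$ shows that $d_{\rm TV}(G_B,G_{B'})>2/3$.

Thus no hypothesis is correct for two different matrices. With $S$ bits of final memory, the success probability for a uniformly random $B$ is at most $2^{S-\Omega(bd^2)}$. ∎

## Appendix A: Bit Complexity Analysis

We check that words of $C'b$ bits suffice, for a large $C'=C'(k)$. Since $b\ge\log_2(d/\epsilon)$, all counters are at most $2^{O_k(b)}$ and all tolerances are at least $2^{-O_k(b)}$.

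**Magnitudes.** Replace samples of norm above $2^{10b}$ by $0$. This changes $F$ by $O(\epsilon)$. Store each iterate in Algorithm 3.2 with a separate binary exponent, since only relative accuracy is needed there. Replace any candidate component that is not $O(b)$-bounded by $\mathcal N(0,I)$. One-dimensional projections show that this does not affect accurate components. All other numbers are then at most $2^{O_k(b)}$, and every matrix that we invert has eigenvalues in $[2^{-O(b)},2^{O(b)}]$.

**Averages.** Each estimated expectation is that of a polynomial of degree $O(k)$, possibly clipped, times the outcome of earlier tests. Rounding changes the polynomial by $2^{O_k(b)-C'b}$. This is below the allowed sampling error.

**Comparisons.** We apply the proofs to the sets and acceptance probabilities that the rounded tests actually define. In Algorithm 3.2, round scores downward. This preserves $Q(q_j>\theta)\le\theta^{-2}$ and adds a negligible term to (3). Algorithm 4.2 already tolerates error $1$ in its scores. The bounds for splits remain true when a threshold moves by a small constant fraction of its margin.

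**Linear algebra.** Jacobi's method computes eigendecompositions with backward error $2^{O_k(b)-C'b}$, in $O(d^2)$ words and polynomial time. This also gives inverses and square roots. A computed basis is equally close to an exactly orthonormal one, to which we apply the analysis. Each eigenvalue comparison has constant-factor slack. Errors do not accumulate in Section 5, because every update restores $H\succeq\Gamma$ with slack $\epsilon_1H$.

**Selection.** We compare densities through their logarithms. An additive error $\alpha$ there reduces $\mathcal H(S)-\mathcal H'(S)$ by $O(\alpha)$, and the proof has slack $\nu$. Rounded samples from a candidate can be generated to within total variation distance $\nu/10$ using $O_k(b)$ bits per coordinate.

Finally, we remove the lower bound on the eigenvalues.

**Corollary A.1.** *Suppose that all entries of the $\mu_i$ and $\Sigma_i$ are $b$-bit rationals, and allow the $\Sigma_i$ to be singular. Then Theorem 1.3 holds with $O_k(1)\cdot(bd\log(1/\epsilon))^{O(1)}$ bits of memory.*

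*Proof.* Let $\pi_i$ be the orthogonal projection onto the affine support of $G_i$. By Cramer's rule, there is $b'=\mathrm{poly}(b,d)$ such that the coefficients of $\pi_i$ are $b'$-bit rationals, $d,|\mu_i|\le2^{b'}$, and the nonzero eigenvalues of $\Sigma_i$ lie in $[2^{-b'},2^{b'}]$.

Add $\mathcal N(0,\lambda I)$ noise to each sample, where $\lambda=(\epsilon2^{-b'})^{20}$, and apply Theorem 1.3. By [BDJ+26, Theorem 9.1], stated in Section 1.2, it suffices to correct each output component that is close to some $G_i*\mathcal N(0,\lambda I)$.

The covariance of such a component is within a factor $2$ of $\Sigma_i+\lambda I$, and its mean is at Mahalanobis distance $O(1)$ from $\mu_i$. Form the affine orthogonal projection that fixes its mean and kills its eigenvectors of eigenvalue at most $4\lambda$. The coefficients are within $O(2^{2b'}\sqrt\lambda)$ of those of $\pi_i$, so continued fractions recover $\pi_i$ exactly.

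Output the image of the component under $\pi_i$. Taking images does not increase total variation distance, and the image of $G_i*\mathcal N(0,\lambda I)$ is $\epsilon$-close to $G_i$. ∎
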